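# Best Responses for Network Formation under Attack: Faster Algorithms and Stronger Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network formation game of Goyal et al., $n$ players buy edges and immunization, and an adversary then destroys a connected group of non-immunized players. Friedrich et al. computed a best response in time $O(n^5)$ for the maximum carnage adversary and $O(n^6)$ for the random attack adversary. We reduce both bounds to $O(m+n^{3/2})$, where $m$ is the number of bought edges. For these two adversaries we also recognize Nash equilibria in time $O(n^2)$.

For the maximum disruption adversary, a polynomial algorithm was known when the network is connected without the responding player's edges. We remove this assumption. More generally, best responses take polynomial time whenever the adversary minimizes $\sum_C f(|C|)$ over the surviving components $C$, for a non-negative, strictly increasing and superadditive $f$ given by rational values. Superadditivity cannot be omitted: for $f(x)=x+1$ the problem is NP-hard.

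## 1 Introduction

The operators of a decentralized network choose their own links and their own protection. A link extends an operator's reach, but it also lets an infection pass. Goyal et al. [7] captured this trade-off by adding an adversary and an immunization decision to the reachability game of Bala and Goyal [2]. They proposed three adversaries: maximum carnage, random attack and maximum disruption.

To simulate such a game, or to test whether a network is stable, one has to compute best responses. This is NP-hard in many network formation games, for instance in that of Fabrikant et al. [5]. For the game of Goyal et al. polynomial algorithms exist, but they have high degree and cover the third adversary only in part. This paper addresses both limitations.

### 1.1 Related Work

Friedrich et al. [6] gave the first polynomial algorithms. For maximum carnage their run time is $O(n^4+k^5)\subseteq O(n^5)$, where $k$ is the size of an auxiliary tree, the Meta Tree. For random attack it is $O(n^6)$. We know of no later improvement. They left maximum disruption open.

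Àlvarez and Messegué [1] gave a polynomial algorithm for maximum disruption, assuming that the network is connected after the responding player drops her edges. She then never has to decide which components to join. Doubez, Lenzner and Wunderlich [4] introduced *$f$-opponents*, which minimize $\sum_C f(|C|)$, and studied equilibrium welfare. They also observed that a best response to maximum disruption may link to a node that is certain to be destroyed.

Several of our tools come from this work. Vulnerable regions are contracted in [7]. Redirecting edges to immunized nodes, treating fully vulnerable components by a knapsack table, and dynamic programming on a tree of cut regions appear in [6]. We use the classical block tree, as does [4]. Enumerating the value of the best attack and the number of targets, which we do at the end of Section 4, is due to [1].

### 1.2 Our Contribution

All our algorithms are deterministic and exact, and they apply to arbitrary strategy profiles.

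* For maximum carnage and random attack, a best response takes time $O(m+n^{3/2})$. The time is linear if the network is connected without the player's edges (Theorem 1).
* For the same two adversaries, best responses of all players together take time $O(n(n+m))$, which is linear per player. Equilibria are recognized in time $O(n^2)$ (Theorem 2).
* For every $f$-opponent with rational, strictly increasing and superadditive $f$, a best response takes polynomial time. For maximum disruption the bound is $O(n^{10})$ (Theorem 3). This settles the open problem of [6].
* For the $f$-opponent with $f(x)=x+1$, the problem is NP-hard for all fixed positive prices (Theorem 4).

The main new idea behind Theorem 3 is that a player's utility is monotone in the largest damage that the adversary can cause within one part of the network. A dynamic program therefore needs only the two extreme values of this quantity, even if exponentially many values are possible.

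### 1.3 Organization of the Paper

Section 2 defines the game. Section 3 develops the common structure and the fast algorithm. Section 4 treats general adversaries, Section 5 proves hardness, and Section 6 lists remaining questions.

## 2 Model

Each player $i$ in a set $V$ of $n$ nodes chooses a set $x_i\subseteq V\setminus\{i\}$ and a bit $y_i$. She buys an undirected edge to every node of $x_i$ at price $\alpha>0$ each. If $y_i=1$, she pays $\beta>0$ and is *immunized*. Otherwise she is *vulnerable*. Let $G$ be the resulting network and $m=\sum_i|x_i|$.

A *region* is a connected component of the subgraph induced by the vulnerable nodes. The adversary deletes one region, if there is any. The utility of $i$ is the expected size of her component after the attack (zero if she is deleted), minus $\alpha|x_i|+\beta y_i$. A *best response* maximizes her utility given the other strategies. In a *Nash equilibrium* every player plays a best response.

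**Adversaries.** Let $f:\{0,\dots,n\}\to\mathbb Q_{\ge0}$ with $f(0)=0$. For a graph $\Gamma$, let $\Phi(\Gamma)=\sum_C f(|C|)$, summed over its components. The *targets* are the regions $R$ that minimize $\Phi(G-R)$. A target is attacked with probability proportional to $\pi(R)$, where either $\pi(R)=1$ (the *region rule*, as in [4]) or $\pi(R)=|R|$ (the *node rule*). The adversaries of [7] are:

* *maximum carnage:* $f(x)=x$ with the region rule;
* *random attack:* $f\equiv0$ with the node rule;
* *maximum disruption:* $f(x)=x^2$ with the region rule.

We call an adversary **regular** if $f(x+x')\ge f(x)+f(x')$ whenever $x+x'\le n$ and, in case of the region rule, $f(1)<f(2)<\dots<f(n)$. All three adversaries above are regular. So is every adversary with strictly convex $f$, which includes the super-quadratic disruptors of [4].

Prices are rational, and $f$ is given as a table. Run times count arithmetic operations, including comparisons and rounding. All numbers that occur have polynomial bit length.

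**Notation.** Fix the responding player $a$ and her immunization bit $y$. Our algorithms try both values of $y$. Let $G(X)$ be the network and $u(X)$ her utility when she plays $(X,y)$, and put $G_0=G(\emptyset)$.

A *cell* is a region of $G_0$ or a single immunized node. The cell containing $a$ is $h$, and regions of $G_0$ other than $h$ are *foreign*. The component of $G_0$ containing $a$ is $K_0$.

If $y=0$, a component $K\ne K_0$ of $G_0$ is *pure* if it has no immunized node. All other components of $G_0$ are *ordinary*. In particular, all components are ordinary if $y=1$. A cell other than $h$ is *eligible* if it is immunized or if $y=1$.

## 3 The Best Response Algorithm

### 3.1 Key Observations

The three observations below hold for every regular adversary and are used again in Section 4.

**Observation 1: A vulnerable player needs to enlarge her region only by pure components.** Call $X$ *normal* if it consists of at most one node from each eligible cell and at most one node from each pure component.

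**Lemma 1.** *For a regular adversary and either value of $y$, some normal set maximizes $u$.*

*Proof.* Suppose that $X$ contains a node of $h$ or two nodes of one cell. Dropping that node, or one of the two, changes neither the regions nor the components after any attack, and it saves $\alpha$. So no maximizer has this form. This settles the case $y=1$.

Let $y=0$. Take a maximizer $X$ with the fewest nodes in foreign regions of ordinary components, and suppose that $v\in X$ lies in such a region $R$. Since $R$ is not a whole component, it has an immunized neighbor $v'$. Put $X'=(X\setminus\{v\})\cup\{v'\}$. It suffices to show $u(X')\ge u(X)$, which contradicts the choice of $X$.

Let $Q$ be the region of $a$ in $G(X)$. In $G(X')$ it splits into the regions $R$ and $Q\setminus R$, and the other regions stay the same. An attack on one of the other regions spares $a$ and the connected set $R\cup\{v'\}$. It therefore leaves the same components in both networks.

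The graph $\Gamma=G(X)-Q$ is an induced subgraph of $G(X')-R$ and of $G(X')-(Q\setminus R)$. Let $\Gamma'$ be either of these two graphs. Being non-negative and superadditive, $f$ is non-decreasing. So if a component $C$ of $\Gamma'$ contains the components $C_1,\dots,C_j$ of $\Gamma$, then
$$f(|C|)\ \ge\ f\Big(\sum_i|C_i|\Big)\ \ge\ \sum_i f(|C_i|).$$
Hence $\Phi(\Gamma')\ge\Phi(\Gamma)$. Under the region rule this inequality is strict, because the component of $v'$ in $\Gamma'$ also contains a node of $Q$.

We have $|X'|\le|X|$, so it remains to compare the expected size of the component of $a$.

* If $Q$ is not a target in $G(X)$, both networks have the same targets, and the expectation is unchanged.
* If $Q$ is the only target, the expectation under $X$ is zero.
* Otherwise the minimum of $\Phi$ and the targets outside $Q$ are unchanged. The target $Q$, which contributed size zero, is replaced by targets of total weight at most $\pi(Q)$. Indeed, there are none under the region rule, and $|R|+|Q\setminus R|=|Q|$ under the node rule. So the expectation does not decrease. ∎

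Let $X$ be normal. The *anchors* are $h$ and the eligible cells that meet $X$. A component of $G_0$ is *attached* if it equals $K_0$ or meets $X$. Let $N$ be the total size of the attached components, and let $s$ be the total size of the attached pure ones. If $y=0$, the region $Q$ of $a$ consists of $h$ and the attached pure components. All other regions of $G(X)$ are foreign regions.

For a region $R$ of $G(X)$, define its *damage* as $d(R)=\Phi(G(X))-\Phi(G(X)-R)$. Define its *loss* $\ell(R)$ as $N$ minus the size of the component of $a$ after $R$ is deleted. The targets are the regions of maximum damage, and
$$u(X)=N-\mathbb E[\ell]-\alpha|X|-\beta y. \tag{1}$$

**Observation 2: Given $N$, the damage and loss of a foreign region are local.** For an ordinary component $K$, contract each cell to one vertex. The *block tree* $T_K$ has a node for each cell and for each block (maximal 2-connected subgraph or bridge) of the contracted graph. A cell is adjacent to the blocks that contain it.

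We use two standard facts. First, $T_K$ is a tree with $O(|K|)$ nodes, and all these trees can be built in time $O(n+m)$ [8]. Second, for a cell $v$, the components of $K-v$ correspond to the components of $T_K-v$.

For any tree node $v$, we call the components of $T_K-v$ the *branches* at $v$. For a neighbor $v'$ of $v$, let $n(v,v')$ be the number of players in the cells of the branch containing $v'$. Subtree sums give all these numbers in linear time. Finally, put $\varphi_K=f(|K|)$ for $K\neq K_0$, and $\varphi_{K_0}=\Phi(K_0-h)$.

**Lemma 2.** *Let $X$ be normal.*

*(a) Let $R$ be a foreign region in an attached ordinary component, and let the branches at $R$ without an anchor contain $n_1,\dots,n_j$ players. Then*
$$\ell(R)=|R|+\sum_i n_i,\qquad d(R)=f(N)-f(N-\ell(R))-\sum_i f(n_i).$$

*(b) If $R$ lies in an unattached component $K$, then $\ell(R)=0$ and $d(R)=f(|K|)-\Phi(K-R)$.*

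*(c) If $y=0$, then $\ell(Q)=N$ and $d(Q)=f(N)-\sum_K\varphi_K$, summed over the attached ordinary components.*

*Proof.* All new edges are incident to $a$. In (a), a branch therefore stays connected to $a$ exactly if it contains an anchor, and otherwise it becomes a component of its own. The other attached components stay connected to $a$. In (b), only $K$ changes. In (c), all new edges and all attached pure components disappear. What remains of the component of $a$ is $K_0-h$ together with the other attached ordinary components. ∎

**Observation 3: A part of the tree interacts with the rest through two bits.** Root each $T_K$ arbitrarily, and let $T_v$ be the subtree at $v$. If $v$ has children $c_1,c_2,\dots$, the *segment* $T_{v,i}$ consists of $v$ and $T_{c_1},\dots,T_{c_i}$. The last segment at $v$ is $T_v$.

A *configuration* of a segment is a pair $(B,b)$. Here $B$ is a set of eligible cells of the segment, together with $h$ if $h$ lies in the segment. It stands for the anchors inside the segment. The bit $b$ states whether $T_K$ has an anchor outside the segment. The *type* of the configuration is $(e,b)$, where $e=1$ if $B\ne\emptyset$ and $e=0$ otherwise. The possible anchor sets of an attached $K$ are exactly the configurations of $T_K$ of type $(1,0)$.

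Let $(B,b)$ be a configuration of $T_{v,i}$ with $i\ge1$. Let $B_1$ and $B_2$ be the parts of $B$ in $T_{v,i-1}$ and $T_{c_i}$, and let the bits $e_1,e_2$ indicate whether they are non-empty. Then $(B,b)$ *splits* into the configurations
$$(B_1,\ b\vee e_2)\quad\text{and}\quad(B_2,\ b\vee e_1). \tag{2}$$

### 3.2 Main Algorithm

For the rest of Section 3, the adversary is maximum carnage or random attack. The attack probabilities then depend on a normal set only through $s$. Write $p(R)$ for the probability of a foreign region $R$ in an ordinary component, and $\lambda(s)$ for the probability that $a$ survives.

Let $S$ be the total size of the pure components and $\nu$ the number of vulnerable nodes. Let $t$ be the largest size of a foreign region ($t=0$ if there is none), and let $\tau$ be the number of foreign regions of size $t$. We distinguish four cases, always with $0\le s\le S$.

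**Case 1:** $y=1$. Then $s=0$, $\lambda=1$, and $p$ is the attack distribution of $G_0$.

**Case 2:** $y=0$, random attack. Then $p(R)=|R|/\nu$ and $\lambda(s)=1-(|h|+s)/\nu$.

**Case 3:** $y=0$, maximum carnage, $|h|+s<t$. Then $\lambda=1$. Regions of size $t$ have $p(R)=1/\tau$, and the others have $p(R)=0$.

**Case 4:** $y=0$, maximum carnage, $|h|+s=t$. Then $\lambda=\tau/(\tau+1)$. Regions of size $t$ have $p(R)=1/(\tau+1)$, and the others have $p(R)=0$.

Cases 3 and 4 use that $s<t$, so no region of size $t$ is absorbed into $Q$. Within each case, $p$ does not depend on $s$.

The algorithm has two subroutines. The first computes $\gamma(s)$, the least number of pure components of total size exactly $s$, or $\infty$ if there is no such choice. The second computes, for an ordinary component $K$,
$$\mu_K=\min_A\Big(\alpha\,|A\setminus\{h\}|+\sum_{R\subseteq K\text{ foreign}}p(R)\,\ell(R)\Big).$$
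Here $A$ ranges over the possible anchor sets of $K$ when $K$ is attached, and $\ell(R)$ is given by Lemma 2(a). Note that $\ell(R)$ does not involve $N$.

**Algorithm FastResponse.**

1. For both values of $y$, build the cells and block trees. Compute the table $\gamma$.
2. For each case that applies, compute all $\mu_K$. For every $s$ in its range, evaluate
$$U(s)=\lambda(s)(s+|K_0|)-\mu_{K_0}-\alpha\gamma(s)-\beta y+\sum_{K\ne K_0\text{ ordinary}}\max\{0,\ \lambda(s)|K|-\mu_K\}. \tag{3}$$
3. If some value is positive, return a strategy that attains the largest one. Otherwise return $(\emptyset,0)$.

### 3.3 Correctness of FastResponse

**Lemma 3.** *If both subroutines are correct, FastResponse returns a best response.*

*Proof.* Fix a case and a value of $s$. By (1) and Lemma 2, a normal set has utility
$$\lambda(s)N-\sum_R p(R)\ell(R)-\alpha|X|-\beta y,$$
where $R$ ranges over the foreign regions of attached ordinary components. This expression separates over the components. The pure components contribute at best $\lambda(s)s-\alpha\gamma(s)$. An ordinary component contributes at best $\lambda(s)|K|-\mu_K$ if it is attached, and $0$ otherwise. Only $K_0$ must be attached. Hence the best utility is $U(s)$.

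The only normal strategies not covered have $y=0$ and $|h|+s>t$ under maximum carnage. Then $a$ is surely deleted, so her utility is at most $0$. The strategy $(\emptyset,0)$ has utility at least $0$. Lemma 1 completes the proof. ∎

### 3.4 The Subroutine for Pure Components

We use the standard sliding-window method for bounded knapsack problems (see [10]).

**Lemma 4.** *If the pure components have $r$ distinct sizes, then $\gamma(0),\dots,\gamma(S)$ can be computed in time $O(1+rS)$. A choice attaining a given finite entry can then be recovered in time $O(n)$.*

*Proof.* Start with $\gamma(0)=0$ and all other entries infinite. Adding $q$ components of size $z$ turns $\gamma$ into
$$\gamma'(\rho+jz)=j+\min_{\max(0,j-q)\le i\le j}\big(\gamma(\rho+iz)-i\big),\qquad 0\le\rho<z.$$
For each residue $\rho$ these are sliding-window minima, which a monotone queue computes in linear time. So each distinct size costs $O(S)$. We store the minimizers and follow them back to recover a choice. ∎

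### 3.5 Partner Selection for Ordinary Components

**Lemma 5.** *Given $T_K$ and $p$, the value $\mu_K$ and a minimizing anchor set can be computed in time $O(|K|)$.*

*Proof.* Put $p(v)=0$ for tree nodes that are not foreign regions. The *cost* of a configuration $(B,b)$ is $\alpha|B\setminus\{h\}|$ plus the following charges for each tree edge inside the segment, with parent $v$ and child $c$:

* $p(v)\,n(v,c)$, if $B\cap T_c=\emptyset$;
* $p(c)\,n(c,v)$, if $b=0$ and $B\subseteq T_c$.

Let $M_{v,i}(e,b)$ be the least cost of a configuration of $T_{v,i}$ of type $(e,b)$, or $\infty$ if there is none. Write $M_v$ for the table of $T_v$. For the whole tree and $b=0$, the charges correspond exactly to the branches without an anchor. Therefore
$$\mu_K=M_{\mathrm{root}}(1,0)+\sum_{R\subseteq K\text{ foreign}}p(R)|R|.$$

The segment $T_{v,0}$ has at most four configurations, so $M_{v,0}$ takes constant time. Under the splitting (2), every edge inside one of the two parts keeps its charges. Only the edge between $v$ and $c=c_i$ is new. Thus
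$$\begin{aligned}M_{v,i}(e,b)=\min_{e_1\vee e_2=e}\Big\{&M_{v,i-1}(e_1,b\vee e_2)+M_c(e_2,b\vee e_1)\\&+(1-e_2)\,p(v)\,n(v,c)+\big(1-(b\vee e_1)\big)\,p(c)\,n(c,v)\Big\}.\end{aligned}$$
This takes constant time per tree edge. Backtracking yields the anchor set. ∎

### 3.6 Cost Analysis

**Theorem 1.** *For maximum carnage and for random attack, a best response can be computed in time $O(n+m+rS)\subseteq O(m+n^{3/2})$. Here $S$ is the total size and $r$ the number of distinct sizes of the pure components for $y=0$. In particular, the time is $O(n+m)$ if $G_0$ is connected.*

*Proof.* By Lemmas 4 and 5, everything except the evaluation of (3) takes time $O(n+m+rS)$.

In Cases 1, 3 and 4, the sum in (3) does not depend on $s$, so it is computed once. In Case 2, the term of $K$ is positive exactly if $s<\nu(1-\mu_K/|K|)-|h|$. Put the components into buckets according to the first integer $s\in[0,S]$, if any, at which this fails. Then sweep through $s=0,\dots,S$, maintaining $\sum|K|$ and $\sum\mu_K$ over the positive terms. This gives all values $U(s)$ in time $O(n)$.

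Finally, $r(r+1)/2\le S\le n$, so $rS=O(n^{3/2})$. ∎

The only step that can take superlinear time is the table $\gamma$, and different players can share most of it.

**Theorem 2.** *For maximum carnage and for random attack, best responses of all $n$ players to a given profile can be computed in total time $O(n(n+m))$. Whether the profile is a Nash equilibrium can be decided in time $O(n^2)$.*

*Proof.* Let $\mathcal M$ be the multiset of sizes of the components of $G$ that have no immunized node. It has $O(\sqrt n)$ distinct values. Compute the table of Lemma 4, on the range $0,\dots,n$, for $\mathcal M$ and for every multiset obtained by deleting one element of $\mathcal M$. These are $O(\sqrt n)$ tables, and they cost $O(n^2)$ in total.

Consider a player $a$. Her pure components outside her component of $G$ are described by one of these tables. Each pure component inside it contains a node of $x_a$, so there are at most $|x_a|$ of them. Adding them to a copy of the table costs $O(n(1+|x_a|))$. The rest of FastResponse costs $O(n+m)$. Summing over $a$ proves the first claim.

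Goyal et al. [7, Theorem 3 of the arXiv version] proved that, for both adversaries and $n\ge4$, an equilibrium network has at most $2n-4$ edges. No edge is bought twice in an equilibrium. So for $n\ge4$ we reject if $m>2n-4$.

Otherwise all best responses cost $O(n^2)$, and we compare them with the current utilities. A player's current utility takes linear time: regard her edges as part of $G_0$, and apply (1) and Lemma 2 with $X=\emptyset$. ∎

## 4 Maximum Disruption and Other Regular Adversaries

**What changes.** For a general $f$, every edge can change the set of targets, so the utility no longer separates over components. By Lemma 2, however, the components influence each other's foreign regions only through $N$. We therefore run the algorithm below for each $y\in\{0,1\}$ and $N\in\{1,\dots,n\}$.

We may assume that some node is vulnerable, since otherwise Case 1 of Section 3 applies. We set $f(x)=0$ for $x<0$. This affects only partial solutions that are inconsistent with $N$.

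The *summary* of a set of regions is a triple $(\delta,w,\Lambda)$. Here $\delta$ is their largest damage, and $w=\sum\pi(R)$ and $\Lambda=\sum\pi(R)\ell(R)$ are summed over the regions that attain it. The empty set has summary $(-\infty,0,0)$.

The summary of a disjoint union is given by an operation $\oplus$: keep the triple with the larger $\delta$, and add the other two coordinates in case of a tie. The *value* of a summary with $w>0$ is $\Lambda/w$. The value of the summary of all regions is $\mathbb E[\ell]$.

**Lemma 6.** *Fix $w>0$, $\Lambda$ and a summary $(\delta',w',\Lambda')$. The value of $(\delta,w,\Lambda)\oplus(\delta',w',\Lambda')$ is a non-increasing or a non-decreasing function of $\delta$.*

*Proof.* If $w'=0$, the value is constant. Otherwise it equals $\Lambda'/w'$ for $\delta<\delta'$, equals $(\Lambda+\Lambda')/(w+w')$ for $\delta=\delta'$, and equals $\Lambda/w$ for $\delta>\delta'$. The second number lies between the other two. ∎

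**The algorithm.** We maintain three kinds of lists. Each entry is a partial strategy, and $k$ denotes the number of edges it buys. Each entry has a *key* and one numerical *parameter*. Summaries are calculated by Lemma 2 with the chosen $N$. In a configuration $(B,b)$, the branch towards a node's parent counts as anchored if it meets $B$ or if $b=1$.

* The **open list** of $T_{v,i}$ contains configurations of this segment. The summary covers its foreign regions other than $v$. We also record $g=\sum n(v,c_j)$ and $\sigma=\sum f(n(v,c_j))$, summed over the $j\le i$ with $B\cap T_{c_j}=\emptyset$. The key is $(e,b,k,g,\delta,w,\Lambda)$ and the parameter is $\sigma$.
* The **closed list** of $T_v$ contains configurations of $T_v$. The summary covers all its foreign regions. The key is $(e,b,k,w,\Lambda)$ and the parameter is $\delta$.
* A **prefix list** contains normal choices for the first few components of $G_0$, in a fixed order. The summary covers their foreign regions, except attached pure components. Among these components, $g$ is the total size of the attached ones, $s$ is the total size of the attached pure ones, and $\sigma=\sum\varphi_K$ over the attached ordinary ones. The key is $(k,g,s,\delta,w,\Lambda)$ and the parameter is $\sigma$.

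The open list of $T_{v,0}$ starts with all configurations, and the first prefix list contains only the empty choice. The other lists are built bottom-up by three operations, each of which discards its input lists.

1. **Merge.** From the open list of $T_{v,i-1}$ and the closed list of $T_{c_i}$, form all configurations of $T_{v,i}$ that split by (2) into two listed entries. Add the edge counts and combine the summaries by $\oplus$. If $e_2=0$, increase $g$ by $n(v,c_i)$ and $\sigma$ by $f(n(v,c_i))$.

2. **Close.** Turn the last open list at $v$ into the closed list of $T_v$. If $v$ is a foreign region, include it in the summary with
$$\ell(v)=|v|+g+g',\qquad d(v)=f(N)-f(N-\ell(v))-\sigma-f(g').$$
Here $g'=n(v,\mathrm{parent}(v))$ if $b=0$ and $v$ is not the root, and $g'=0$ otherwise.

3. **Append.** Extend every entry of the prefix list by every option for the next component $K$. If $K\ne K_0$, it may stay unattached. A pure $K$ may be attached by one edge. An ordinary $K$ may be attached by any entry of type $(1,0)$ in the closed list of $T_K$.

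After each operation we **prune** the new list. For each key, we keep one entry with the smallest parameter and one with the largest.

An entry of the last prefix list with $g=N$ is a normal strategy whose recorded damages and losses are the true ones. If $y=0$, we include $Q$ in its summary, with size $|h|+s$, loss $N$ and damage $f(N)-\sigma$. We then evaluate (1). The algorithm returns the best strategy found over all $y$ and $N$.

**Correctness.** A normal set induces an entry for each prefix of the components. It also induces a configuration on each segment of an attached ordinary component.

**Lemma 7.** *Let $X$ be normal with attached size $N$, and suppose that the entry it induces lies in a list about to be pruned. Then this entry can be replaced by one that survives, such that the resulting set $X'$ is normal, has attached size $N$, and satisfies $u(X')\ge u(X)$. Moreover, $X$ and $X'$ induce the same entries for all other lists currently stored.*

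*Proof.* Replace the entry by any entry with the same key. This preserves normality and the number of edges. It also preserves $N$: for a prefix, $g$ is unchanged, and for a segment, $e$ is unchanged, so the component stays attached.

The stored lists belong to disjoint parts of the network. A segment influences the bit $b$ of a disjoint segment only through $e$, so the other induced entries do not change.

A segment is connected, so it lies in a single branch at any tree node outside it. By Lemma 2, all regions outside a replaced segment, including $Q$, therefore keep their damage, weight and loss. If a prefix is replaced, the same holds for the foreign regions of later components. It remains to consider what can change.

* In a closed list, only the coordinate $\delta$ of the entry's summary can change. If $w=0$, nothing changes.
* In an open list, the entry's summary is fixed. If $v$ is a foreign region, its loss is fixed because $g$ is, and its damage is a constant minus $\sigma$. Otherwise nothing changes.
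* In a prefix list, the entry's summary is fixed. If $y=0$, the weight and loss of $Q$ are fixed because $s$ and $N$ are, and its damage is $f(N)-\sigma$. Otherwise nothing changes.

Apply Lemma 6 to the entry's summary, to the summary of $\{v\}$, or to the summary of $\{Q\}$, respectively. With (1), it shows that the utility is a monotone function of the parameter among the entries with this key. One of the two surviving entries is therefore at least as good as the original. ∎

**Theorem 3.** *For every regular adversary, a best response to any strategy profile can be computed with $O(n^{15}\log n)$ arithmetic operations, regardless of the magnitude of $f$. For maximum disruption, with either tie-breaking rule, $O(n^{10})$ operations suffice.*

*Proof.* By Lemma 1 there is a normal best response. Consider the run with its values of $y$ and $N$. We claim that, at all times, some normal best response with these values has all its induced entries in the stored lists. This holds initially. Merge, Close and Append preserve it because they form all combinations, and pruning preserves it by Lemma 7. So the last prefix list contains a best response.

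*General run time.* In the closed list of a subtree with $q$ players, we have $k,w\le q$ and $\Lambda\le qn$. After pruning, this list has $O(q^3n)$ entries. Hence the closed lists of the children of one node have $O(n^4)$ entries in total. The same bound holds for the options of all components together.

Every finite $\delta$ in an open or prefix list is inherited from one of these entries, so each list contains $O(n^4)$ values of $\delta$. Pruned open lists thus have $O(n^9)$ entries, and pruned prefix lists have $O(n^{10})$.

The merges at one tree node create $O(n^{13})$ entries, and all appends together create $O(n^{14})$. Over $O(n)$ tree nodes and $2n$ runs, this gives $O(n^{15})$ entries. Each is stored with pointers to its predecessors, and pruning is done by sorting.

*Maximum disruption.* For $f(x)=x^2$, true damages and all values of $\sigma$ are integers in $[0,n^2]$. We additionally enumerate the maximum damage $D$ and the total target weight $W\in\{1,\dots,n\}$ of a normal best response. We discard entries with $\delta>D$ and reset summaries with $\delta<D$ to $(-\infty,0,0)$.

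The keys of open, closed and prefix lists are now $(e,b,g,\sigma,w)$, $(e,b,w)$ and $(g,s,\sigma,w)$. For each key we keep one entry that minimizes $\alpha k+\Lambda/W$. At the end we accept only strategies with $g=N$ whose complete summary has $\delta=D$ and $w=W$.

Consider a replacement as in Lemma 7, for the correct $D$ and $W$. Since $\sigma$ is now part of the key, all regions outside the entry's summary are unaffected. Afterwards all damages are still at most $D$, and those equal to $D$ still have total weight $W$. By (1), the utility does not decrease, so the invariant holds again.

Open lists now have $O(n^4)$ entries, closed lists $O(q)$, and prefix lists $O(n^5)$. With arrays indexed by keys, one run costs $O(n^6)$. There are $O(n^4)$ choices of $(y,N,D,W)$. ∎

## 5 An Intractable Adversary

The general algorithm of Section 4 uses regularity only through Lemma 1. Without superadditivity, a vulnerable player may deter an attack by absorbing well-chosen regions, and finding them is hard.

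**Theorem 4.** *Let $f(x)=x+1$ for $x\ge1$, with either tie-breaking rule. For all fixed $\alpha,\beta>0$, it is NP-complete to decide whether a player can achieve a given utility.*

*Proof.* Membership in NP is clear. Note that $\Phi$ is the number of nodes plus the number of components.

We reduce from the NP-complete problem of deciding whether a graph $H$ has a clique of size $\kappa$ [9]. By adding universal vertices and raising $\kappa$ accordingly, we may assume that $\kappa\ge4$ and
$$q:=\binom{\kappa}{2}-\kappa>\alpha\kappa+4.$$
By adding isolated vertices, we may assume $|V(H)|>\kappa$. Put $\nu=q+|V(H)|$. The network consists of:

* an immunized hub;
* a path of $q$ vulnerable nodes that starts at $a$ and whose last node is adjacent to the hub;
* a vulnerable *vertex player* for each vertex of $H$, adjacent to the hub;
* an immunized *edge player* for each edge of $H$, adjacent to its two vertex players;
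* enough immunized leaves at the hub to make $n-1>\alpha\kappa\nu$.

All edges are bought by players other than $a$. We claim that $a$ can achieve utility at least $\theta=n-1-\alpha\kappa$ if and only if $H$ has a $\kappa$-clique.

Whatever $a$ buys, deleting a single vertex player leaves a connected network, which has $\Phi=n$.

Suppose that $a$ immunizes. Deleting the other $q-1$ path nodes leaves at most two components, so it gives $\Phi\le n-q+3<n$. This region is the only target, and her utility is at most $n-q+1<\theta$.

Suppose that $a$ stays vulnerable and buys edges to $X$. Let $Z$ be the set of vertex players in $X$, and let $E(Z)$ be the set of edges of $H$ within $Z$. Her region $Q$ consists of the path and $Z$. Deleting it leaves the component of the hub and $|E(Z)|$ isolated edge players. Hence
$$\Phi(G(X)-Q)=n-q-|Z|+1+|E(Z)|.$$

If $Q$ is a target, she is deleted with probability at least $1/\nu$, and her utility is at most $(1-1/\nu)(n-1)<\theta$. If $Q$ is not a target, her utility is $n-1-\alpha|X|$. So she achieves $\theta$ exactly if $|X|\le\kappa$ and $Q$ is not a target.

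For $|X|\le\kappa$, some vertex player lies outside $Q$. Then $Q$ is not a target exactly if $\Phi(G(X)-Q)>n$, that is, if $|E(Z)|-|Z|\ge q$. For $|Z|\le\kappa$ we have
$$|E(Z)|-|Z|\le\binom{|Z|}{2}-|Z|\le q,$$
with equality throughout exactly if $Z$ is a $\kappa$-clique. Thus utility $\theta$ requires a $\kappa$-clique, and buying edges to exactly such a clique achieves it. ∎

## 6 Conclusion

Best responses can be computed in polynomial time on arbitrary networks for all three adversaries of Goyal et al., and for every regular adversary. For maximum carnage and random attack, the computation is linear apart from one table of subset sums. In contrast, changing $f(x)=x$ to $f(x)=x+1$ makes the problem NP-hard.

**Future Work.** By taking complements, computing $\gamma$ is the all-targets version of the largest cardinality subset sum problem [3], on numbers of total size at most $n$. A faster algorithm for this problem that also recovers a solution would carry over directly to Theorem 1. The exponents in Theorem 3 are large, and a practical algorithm for maximum disruption remains to be found. Our results also leave open the region rule for superadditive functions that are not strictly increasing.
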